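# Iterated-logarithm limits on the bandwidth in design-based density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Buskirk and Lohr (2005) showed that the sample weighted kernel density estimator with a nonrandom bandwidth $b$ is pointwise design consistent when $Qb^2\to\infty$, where $Q$ is the population size. We ask how far this condition can be relaxed when the smoothing may follow the spread of the population down to a floor $b$. Values lie in $[0,1]$ and risks are maximized over all finite populations. Our upper bounds assume the design conditions of Buskirk and Lohr. Our lower bounds cover every estimator and every design whose sampling fraction $\lambda$ stays away from one.

For pointwise mean squared error, no relaxation is possible. In total variation, suppose that the target is an average of probability kernels over $k$-tuples of units, with $k$ fixed. As $Q\to\infty$ and $b\to0$, the minimax risk then has exact order $\min\{1,(\ell_k(b)/Q)^{1/2}\}$, where $\ell_k(b)$ is the $(k-1)$-fold logarithm of $1/b$. Each additional unit in the kernel gains exactly one logarithm. If the target may be any symmetric function of the population values with floor $b$, consistency still requires $Q/\log^*(1/b)\to\infty$, and for a fixed design the minimax risk tends to $1-\lambda$ as $b\downarrow0$.

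*MSC:* primary 62D05; secondary 62G07; 62C20

*Keywords:* Bandwidth selection; Design consistency; Minimax lower bound; Ramsey's theorem; Sampling weights

## 1. Introduction

Kernel smoothing is a standard way to describe the distribution of a survey variable. Suppose that a finite population $\mathcal U$ has values $y_1,\dots,y_Q$, and that a sample $\mathcal S$ is drawn with weights $w_i$. Write $K_b(u)=b^{-1}K(u/b)$ and $\hat Q=\sum_{i\in\mathcal S}w_i$. The census density and its sample weighted estimator, due to Buskirk (1998) and Bellhouse and Stafford (1999), are

$$
\hat f_{\mathcal U}(x;b)=Q^{-1}\sum_{i\in\mathcal U}K_b(x-y_i),\qquad
\hat f_{\mathcal S}(x;b)=\hat Q^{-1}\sum_{i\in\mathcal S}w_iK_b(x-y_i).
\tag{1}
$$

Buskirk and Lohr (2005) studied (1) under stratified two-stage sampling. They found that $Qb\to\infty$ gives consistency under a superpopulation model. Design-based consistency, which must hold for every finite population, needed the stronger condition $Qb^2\to\infty$, and they showed by example that this cannot be dropped for their estimator. They also observed that the design-based framework gives no guidance on the choice of $b$.

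The bandwidth in their design-based theorem does not depend on the population values. Bandwidths used in practice do, and they shrink when the values are concentrated. Following Pfeffermann (1993), one would like to apply such a smoothing rule to the census and estimate the result consistently under the design. We ask whether any rule allows this, and how small a bandwidth it can reach.

To cover all such rules, we require only that the census density extend beyond the population values by at most their range or a floor $b$, whichever is larger. We take values in $[0,1]$ and maximize risks over populations. For designs that meet the conditions of Buskirk and Lohr and have sampling fractions bounded away from one, the following conditions are necessary and sufficient as $Q\to\infty$ and $b\to0$.

| Loss | Census densities allowed | Consistency is possible if and only if |
|---|---|---|
| Pointwise squared error | Any symmetric rule | $Qb^2\to\infty$ |
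| Total variation | Kernels of one unit | $Qb\to\infty$ |
| Total variation | Kernels of two units | $Q/\log(1/b)\to\infty$ |
| Total variation | Kernels of three units | $Q/\log\log(1/b)\to\infty$ |

The pattern continues for kernels of any fixed number of units, and we obtain the minimax rate in each case. The floor cannot be removed altogether. As $b\downarrow0$ with the design fixed, the best worst-case total variation error over all symmetric rules tends to the expected fraction of the population that is not sampled.

Later work on survey density estimation includes bandwidths for stratified samples (Breunig, 2008), orthogonal series estimators (Ye et al., 2017) and the use of auxiliary information (Mostafa and Ahmad, 2019). The minimax result of Ye et al. concerns a smooth superpopulation density. Aronow and Lopatto (2026) give design-based minimax bounds for unbiased estimation of a total. We know of no earlier lower bound that ranges over both the census density and its estimator.

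The closest work is in computer science. Bun et al. (2015) showed that privately finding a point between the smallest and largest observations requires a sample size that grows with the iterated logarithm of the domain size. Alon et al. (2019) proved a related bound by Ramsey's theorem. Impagliazzo et al. (2022) constructed medians that are stable under resampling, and Bun et al. (2023) and Kalavasis et al. (2023) related such stability to privacy. For independent sampling, these results already indicate that some floor is unavoidable.

We borrow the recursion on common binary prefixes and its random inverse from Bun et al. (2015), and the colouring argument from Alon et al. (2019). Similar recursions, with one logarithm gained per step, occur in distributed graph colouring (Cole and Vishkin, 1986; Linial, 1992). What is new here is the exact rate for each kernel degree, its attainment under second-order design conditions alone, and the exact limiting risk for every design.

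Section 2 defines the rules and risks. Section 3 gives the lower bounds and the matching upper bounds. Section 4 shows that the gains are compatible with ordinary model-based behavior or with accurate quantiles, and Section 5 discusses what remains open. Proofs are in the appendix.

## 2. Census densities and their sample weighted estimators

Let $\mathcal U=\{1,\dots,Q\}$ and $y=(y_1,\dots,y_Q)\in[0,1]^Q$. A design is a probability distribution for $\mathcal S\subset\mathcal U$ that does not depend on $y$. The subscript $D$ refers to this distribution, and $\lambda=E_D|\mathcal S|/Q$ is the sampling fraction. The lower bounds assume nothing more about the design.

For the upper bounds, let $w_i=1/P_D(i\in\mathcal S)$ and assume that, for a constant $\kappa\ge1$:

- (D1) $\mathcal S$ is never empty, and $w_i\le\kappa$ for all $i$.
- (D2) $V_D\left(\sum_{i\in\mathcal S}w_iu_i\right)\le\kappa\sum_{i\in\mathcal U}u_i^2$ for all real $u_1,\dots,u_Q$.

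Buskirk and Lohr (2005) draw $n_h$ of the $N_h$ primary sampling units (psu's) in stratum $h$, independently across strata, and then subsample the selected psu's. Their design conditions can be written as follows.

- (C1) $n_h\ge1$ for every $h$.
- (C2) Every psu has fewer than $B$ units.
- (C3) All first-stage and conditional second-stage inclusion probabilities exceed $\delta>0$.
- (C4) The psu inclusion probabilities in stratum $h$ satisfy $\pi_i\pi_j-\pi_{ij}\le\alpha_h\pi_i\pi_j$ for $i\ne j$, where $0\le N_h\alpha_h\le A$.

**Lemma 1.** *Conditions (C1)–(C4) imply (D1) and (D2) with $\kappa=B(A\delta^{-1}+\delta^{-3})$.*

Under (C2) the number of psu's has the same order as $Q$, so the bandwidth conditions of Buskirk and Lohr can be stated in terms of either. Throughout, $K$ is a bounded probability density that vanishes outside $[-1,1]$, and $0<b\le1/2$.

For a vector $z$ of values, let

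$$
J_b(z)=[\min z-r,\ \max z+r],\qquad r=\max\{b,\ \max z-\min z\}.
$$

A *census rule* assigns to each $y$ a probability density $\theta(\cdot\,;y)$ on $\mathbb R$ that is unchanged when the entries of $y$ are permuted. The rule has *floor* $b$ if $\theta(\cdot\,;y)$ vanishes outside $J_b(y)$ for every $y$.

For example, $\hat f_{\mathcal U}(\cdot\,;\hat b)$ has floor $b$ whenever $\hat b$ is a symmetric function of $y$ that is at most the larger of $b$ and the range. The requirement is weak, which makes the lower bounds widely applicable. Section 4 treats stronger requirements.

A rule with floor $b$ has *degree* $k$ if

$$
\theta(x;y)=Q^{-k}\sum_{i_1,\dots,i_k\in\mathcal U}H(x;y_{i_1},\dots,y_{i_k}),
\tag{2}
$$

where, for every $z\in[0,1]^k$, $H(\cdot\,;z)$ is a probability density that vanishes outside $J_b(z)$. Its sample weighted estimator is

$$
\hat\theta(x)=\hat Q^{-k}\sum_{i_1,\dots,i_k\in\mathcal S}w_{i_1}\cdots w_{i_k}H(x;y_{i_1},\dots,y_{i_k}).
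\tag{3}
$$

This uses only the ordinary survey weights. The pair in (1) is a case of $k=1$.

An *estimator* $T$ is any probability density determined by $\mathcal S$ and $(y_i)_{i\in\mathcal S}$. It may use the unit labels and complete knowledge of the design. With $d(f,g)=\frac12\int|f-g|$ denoting total variation distance, define

$$
R(b)=\inf_{\theta}\ \inf_T\ \sup_{y\in[0,1]^Q}E_D\,d\big(T,\theta(\cdot\,;y)\big),
$$

where $\theta$ ranges over rules with floor $b$. Define $R_k(b)$ in the same way with $\theta$ restricted to degree $k$. The statistician thus chooses the target as well as the estimator.

Finally, let

$$
\ell_1(b)=1/b,\qquad \ell_{k+1}(b)=\max\{1,\log_2\ell_k(b)\},
$$

and let $\log^*x$ be the number of applications of $\log_2$ needed to bring $x$ to at most one.

## 3. Limits of design-based consistency

### 3.1. Pointwise mean squared error

We begin with the loss used by Buskirk and Lohr. Their bandwidth condition cannot be weakened by changing the estimator, the design or the census rule.

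**Theorem 1.** *For every design, every rule $\theta$ with floor $b$ and every estimator $T$,*

$$
\sup_{y}\sup_x E_D[T(x)-\theta(x;y)]^2\ge\frac{1-\lambda}{40\,Qb^2}.
$$

*Under (D1) and (D2), the left side is at most $4\kappa\|K\|_\infty^2/(Qb^2)$ for the pair in (1).*

The obstacle is the height of the density when the population is concentrated. Total variation does not depend on the scale of measurement, and for this loss much more is possible.

### 3.2. Rules of fixed degree

The next theorem is the main result.

**Theorem 2.** *Let $k\ge1$.*

*(i) There is a rule of degree $k$ with floor $b$ such that, for every design satisfying (D1) and (D2), the estimator (3) has*

$$
\sup_yE_D\,d(\hat\theta,\theta)\le k\kappa^k\left[\frac{6\cdot3^{k-1}(k-1)!\;\ell_k(b)}{Q}\right]^{1/2}.
$$

*(ii) There are constants $c_k>0$ and $\tau_k$, depending only on $k$, such that for every design with $\min\{Q,\ell_k(b)\}\ge\tau_k$,*

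$$
R_k(b)\ge c_k(1-\lambda)\min\left\{1,\ [\ell_k(b)/Q]^{1/2}\right\}.
$$

The lower bound is not tied to the estimator (3). It applies to arbitrary functions of the sample.

Buskirk and Lohr use the nested populations of Isaki and Fuller (1982), in which $\mathcal U(t)$ carries the first $Q(t)$ terms of one infinite sequence. The threshold is the same in that framework.

**Corollary 1.** *Fix $k$. Let $Q\to\infty$ and $b\to0$ along designs that satisfy (D1) and (D2) with a common $\kappa$ and have $\limsup\lambda<1$. Then $R_k(b)\to0$ if and only if $Q/\ell_k(b)\to\infty$.*

*If this condition fails, then for any rules of degree $k$ with these floors, and any estimators, there is a single nested sequence of populations along which $E_D\,d(T,\theta)$ does not tend to zero.*

The upper bound rests on the following lemma. It says that the error is governed by how much the kernel can move when only one argument is free.

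**Lemma 2.** *Assume (D1) and (D2). Suppose that, whenever all but one of the arguments $z_1,\dots,z_k$ are fixed, there is a function $\bar H$ with $\int\bar H\le\Lambda$ and $H(\cdot\,;z)\le\bar H$ for all values of the free argument. Then*

$$
\sup_yE_D\,d(\hat\theta,\theta)\le k\kappa^k(\Lambda/Q)^{1/2}.
$$

**Example 1.** Let $k=2$, and smooth one observation using its distance from another:

$$
H(x;z_1,z_2)=K_h(x-z_1),\qquad h=\max\{b,|z_1-z_2|\}.
$$

Where $H>0$ we have $x\in[-1,2]$ and $|x-z_j|\le2h$ for $j=1,2$. Hence $H\le2\|K\|_\infty/\max\{b,|x-z_j|\}$, and Lemma 2 applies with $\Lambda=4\|K\|_\infty[1+\log(2/b)]$. By Theorem 2(ii), no rule of degree two has a better rate.

For general $k$, the construction in the appendix uses the data to choose the scale of smoothing, then to choose how finely that scale is recorded, and so on. Each step uses one more observation.

### 3.3. Unrestricted rules

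Many bandwidth selectors use the whole population and have no fixed degree. They too need a floor.

**Theorem 3.**

*(i) For every design, $R(b)\le1-\lambda$ for all $b$, and $R(b)\to1-\lambda$ as $b\downarrow0$.*

*(ii) Let $r$ be a positive integer. Along any sequence of designs with $Q\to\infty$ and $\liminf\log^*(1/b)/Q>1/r$,*

$$
R(b)\ge(1-\lambda)^r-o(1).
$$

*Consequently, if $Q\to\infty$ and $\limsup\lambda<1$, then $R(b)\to0$ requires $Q/\log^*(1/b)\to\infty$.*

The proof of (i) uses only populations with distinct values, which gives the following consequence.

**Corollary 2.** *Let $Q\ge2$. Let $\hat b(y)$ be any symmetric bandwidth selector with $0<\hat b(y)\le\max y-\min y$ on populations with distinct values. For every design and every estimator, the supremum over these populations of $E_D\,d\big(T,\hat f_{\mathcal U}(\cdot\,;\hat b(y))\big)$ is at least $1-\lambda$.*

For large $Q$ this covers the normal reference bandwidth. It also covers plug-in and cross-validation bandwidths that are capped at the range. The value $1-\lambda$ is the error bound obtained by accounting exactly for the sampled units and placing the remaining mass arbitrarily.

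## 4. Model-based behavior and quantiles

The rule constructed for Theorem 2(i) smooths heavily when the population is spread out. It can be modified to agree closely with the usual estimator under a model, or to follow the population quantiles.

**Theorem 4.** *Let $k\ge2$, and assume (C1)–(C4).*

*(i) For each $\beta\in[b,1]$ there is a rule of degree $k$ with floor $b$ such that*

$$
\sup_yE_D\,d(\hat\theta,\theta)\le C\left[\frac{\ell_k(b)+\beta^{-1}}{Q}\right]^{1/2}.
$$

*Suppose also that the values are generated, independently of the sample, by a model $M$ with independent psu's and with marginal densities on $[0,1]$ bounded by $G$. Then, for every sample,*

$$
E_M\,d\big(\hat\theta,\hat f_{\mathcal S}(\cdot\,;\beta)\big)\le(2G\beta)^{k-1}+C/Q.
$$

*Here $C$ depends only on $k$, $K$ and the constants in (C1)–(C4).*

*(ii) For each integer $r\ge k$ there is a rule of degree $r$ with floor $b$ such that*

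$$
\sup_yE_D\,d(\hat\theta,\theta)\le C'[\ell_k(b)/Q]^{1/2},
$$

*where $C'$ depends only on $r$ and the constants in (C1)–(C4). For every population, with distribution function $F$, and every $x$, this rule satisfies*

$$
F(x-b)-\varepsilon\le\int_{-\infty}^x\theta(u;y)\,du\le F(x+b)+\varepsilon,\qquad \varepsilon=\frac{k-1}{r-k+1}.
$$

For instance, take $k=4$ and $\beta$ of order $Q^{-1/5}$ in part (i). Under the model, the estimator differs from the usual one by $O(Q^{-3/5})$, which is smaller than the usual error rate $Q^{-2/5}$. Its design-based risk is $O(Q^{-2/5})$ for all populations, provided that $\log\log\log(1/b)=O(Q^{1/5})$.

## 5. Discussion

The condition $Qb^2\to\infty$ of Buskirk and Lohr is the exact worst-case condition for pointwise error, whatever smoothing method is used. In total variation, the condition depends on how many units the kernel may combine, and each unit is worth one logarithm. No rule dispenses with the floor. This gives a precise form to their remark that bandwidth choice needs something beyond the design.

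The lower bounds in total variation use populations with structure on many widely separated scales. They show what a guarantee for every finite population can contain, and they do not describe typical survey data. The upper bounds assume bounded weights, as (C3) does, so they do not cover vanishing sampling fractions. We have not optimized the constants.

For unrestricted rules we have not found the exact threshold. Taking $k=\log^*(1/b)+1$ in Theorem 2(i) shows that, under (D1) and (D2), $R(b)\to0$ if $\log^*(1/b)\le c\log Q/\log\log Q$ for some $c<1$. Theorem 3 shows that $\log^*(1/b)=o(Q)$ is necessary when $\limsup\lambda<1$. The range between these conditions is not settled here.

## Appendix. Proofs

**Proof of Lemma 1.** The sample is nonempty by (C1), and $w_i\le\delta^{-2}$ by (C3). Let $U_i$ be the total of $u$ in psu $i$, and let $\hat U_i$ be its second-stage estimator. By the Sen–Yates–Grundy formula and (C4), stratum $h$ contributes at most

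$$
\alpha_h\sum_{i<j}\pi_i\pi_j\left(\frac{U_i}{\pi_i}-\frac{U_j}{\pi_j}\right)^2+\sum_i\frac{V_D(\hat U_i)}{\pi_i}
\le\alpha_hn_h\sum_i\frac{U_i^2}{\pi_i}+\sum_i\frac{E_D\hat U_i^2}{\pi_i}
$$

to the variance. If $S_i$ is the sum of squares of $u$ in psu $i$, then $U_i^2\le BS_i$ and $\hat U_i^2\le B\delta^{-2}S_i$. Summing over strata gives (D2). □

**Proof of Theorem 1.** Let the $y_i$ be independent Bernoulli($p$) variables, independent of $\mathcal S$. Put $\Theta=\int_{-b}^b\theta$, $\hat\Theta=\int_{-b}^bT$ and $a(p)=E\Theta$. Then $a$ is a polynomial, and the floor gives $a(0)=1$ and $a(1)=0$. Since $\int_0^1[p(1-p)]^{-1/2}dp=\pi$, some $p\in(0,1)$ satisfies $p(1-p)a'(p)^2\ge1/10$. Fix this $p$.

By symmetry, $E[\Theta(y_i-p)]=p(1-p)a'(p)/Q$ for every $i$. Given $\mathcal S$, the variable $\hat\Theta$ is independent of the unsampled values. Bessel's inequality, applied to the orthogonal variables $y_i-p$ with $i\notin\mathcal S$, yields

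$$
E[(\Theta-\hat\Theta)^2\mid\mathcal S]\ge\frac{Q-|\mathcal S|}{10\,Q^2}.
$$

Now average over $\mathcal S$ and use $(\Theta-\hat\Theta)^2\le2b\int_{-b}^b(T-\theta)^2$. This proves the lower bound.

For the upper bound, let $\tilde f=(\hat Q/Q)\hat f_{\mathcal S}$, so that

$$
\hat f_{\mathcal S}-\hat f_{\mathcal U}=(\tilde f-\hat f_{\mathcal U})+(1-\hat Q/Q)\hat f_{\mathcal S}.
$$

By (D2) and $\hat f_{\mathcal S}\le\|K\|_\infty/b$, each term has second moment at most $\kappa\|K\|_\infty^2/(Qb^2)$. □

**Proof of Lemma 2.** Let $F$ be the measure with mass $1/Q$ at each $y_i$. Let $\tilde F$ have mass $w_i/Q$ at each sampled $y_i$, and put $\tilde\theta=\int H\,d\tilde F^k$. We have $\tilde F\le\kappa F$ and

$$
\tilde F^k-F^k=\sum_{j=1}^k\tilde F^{j-1}\otimes(\tilde F-F)\otimes F^{k-j}.
$$

Writing $z_{-j}$ for the arguments other than $z_j$, we obtain

$$
|\tilde\theta(x)-\theta(x;y)|\le\sum_{j=1}^k\kappa^{j-1}\int\left|\int H(x;z)\,(\tilde F-F)(dz_j)\right|F^{k-1}(dz_{-j}).
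$$

For fixed $z_{-j}$, (D2) bounds the design expectation of the inner absolute value by

$$
\left[\frac\kappa Q\,\bar H(x)\int H(x;z)\,F(dz_j)\right]^{1/2}.
$$

By the Cauchy–Schwarz inequality, the integral of this bound over $x$ is at most $(\kappa\Lambda/Q)^{1/2}$. Hence $E_D\|\tilde\theta-\theta\|_1\le k\kappa^k(\Lambda/Q)^{1/2}$.

Finally, $\hat\theta=\tilde\theta/\int\tilde\theta$, so $\|\hat\theta-\tilde\theta\|_1=|1-\int\tilde\theta|\le\|\tilde\theta-\theta\|_1$. Thus $d(\hat\theta,\theta)\le\|\tilde\theta-\theta\|_1$. □

The next lemma supplies a kernel to which Lemma 2 applies.

**Lemma 3.** *Let $M_1=M\ge1$ be an integer and let $M_{j+1}=\lceil\log_2M_j\rceil+1$. There is a symmetric function $\psi_k:\{0,\dots,M-1\}^k\to\{0,\dots,M-1\}$ with two properties:*

*(a) its value lies between the smallest and largest arguments;*

*(b) when all but one argument are fixed, it takes at most $3^{k-1}(k-1)!\,M_k$ values.*

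**Proof.** Take $\psi_1(u)=u$. For $k\ge2$, write integers with $s=\lceil\log_2M\rceil$ binary digits, and let $c(u,v)\in\{0,\dots,s\}$ be the length of the common prefix of $u$ and $v$. Note that

$$
c(u,u'')=\min\{c(u,u'),c(u',u'')\}\quad\text{for }u\le u'\le u''.
\tag{4}
$$

Order the arguments as $u_1\le\dots\le u_k$, and set $c_i=c(u_i,u_{i+1})$. Let $t=\psi_{k-1}(c_1,\dots,c_{k-1})$, where $\psi_{k-1}$ is constructed for $M_2=s+1$. By (a) for $\psi_{k-1}$, there is a first $i$ with $c_i\ge t$. Let $I$ be the block of $s$-digit integers that share their first $t$ digits with $u_i$. It contains $u_i$ and $u_{i+1}$.

Consider three candidates: $\min I$, $\max I$ and, if $t<s$, the first element of the upper half of $I$. At least one of them lies in $[u_1,u_k]$, for the following reasons.

- If $u_1$ or $u_k$ is outside $I$, then an endpoint of $I$ lies in $[u_1,u_k]$.
- Otherwise $\min_jc_j\ge t$, while (a) gives $t\ge\min_jc_j$. So $t=c(u_1,u_k)$ by (4). Then either $t=s$ and $I=\{u_1\}$, or $u_1$ and $u_k$ lie in different halves of $I$.

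Define $\psi_k$ to be the smallest candidate in $[u_1,u_k]$. This gives (a).

Now fix $k-1$ arguments. By (4), inserting the free argument keeps the multiset of their $k-2$ consecutive prefix lengths and adds one new member. By induction, $t$ takes at most $3^{k-2}(k-2)!\,M_k$ values. The block $I$ contains two arguments, so it contains a fixed one. There are therefore at most $k-1$ blocks for each $t$, with at most three candidates each. This gives (b). □

**Proof of Theorem 2(i).** Divide $[0,1]$ into $M=\lceil1/b\rceil$ equal bins, numbered from zero. Let $H^*(\cdot\,;z)$ be the uniform density on the bin obtained by applying $\psi_k$ to the bin numbers of $z_1,\dots,z_k$. By Lemma 3(a),

$$
H^*(\cdot\,;z)\text{ vanishes outside }[\min z-b,\ \max z+b].
\tag{5}
$$

We have $M_1\le6\ell_1(b)$. If $M_j\le6\ell_j(b)$, then

$$
M_{j+1}\le\log_2[6\ell_j(b)]+2\le\ell_{j+1}(b)+5\le6\ell_{j+1}(b).
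$$

With one argument free, take $\bar H$ to be the sum of the possible bin densities. By Lemma 3(b), Lemma 2 applies with

$$
\Lambda^*=6\cdot3^{k-1}(k-1)!\,\ell_k(b).\qquad\square
$$

The remaining lower bounds use binary strings. For distinct strings $u$ and $v$ of equal length, let $\Delta(u,v)$ be the first position at which they differ. Embed $\{0,1\}^m$ in $[0,1]$ by

$$
e(u)=4\sum_{j=1}^mu_j5^{-j}.
$$

For real $x$, let $\rho(x)$ be the string whose image is nearest to $x$, with a fixed rule for ties.

**Lemma 4.** *Let $b\le5^{-m}$. Suppose that the entries of $z$ are images of strings with a common prefix of length $s$. Then $\rho(x)$ has this prefix for every $x\in J_b(z)$.*

**Proof.** Images of strings with the prefix are within $5^{-s}$ of one another. Each is at distance more than $3\cdot5^{-s}$ from the image of any string without the prefix. A point of $J_b(z)$ is within $5^{-s}$ of an entry of $z$, so it is at distance more than $2\cdot5^{-s}$ from all images of the second kind. □

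We next construct $k$ values, one of which carries a label that every kernel of degree $k$ reveals with positive probability.

Let $m_1=m$, $m_{j+1}=2^{m_j}$ and $X_j=\{1,\dots,m_j\}$. For $j\ge2$, identify $X_j$ with $\{0,1\}^{m_{j-1}}$ in lexicographic order. Independently for $j=2,\dots,k$, do the following.

- Draw $\omega_j$ uniformly from $X_j$.
- Given $\omega_j$, and independently for each $a\in X_{j-1}$, draw $\phi_j(a)$ uniformly from the strings $u$ with $\Delta(u,\omega_j)=a$.

Let the label $\xi$ be uniform on $X_1$ and independent of these choices. Define

$$
A_1=\{\xi\},\qquad A_j=\phi_j(A_{j-1})\cup\{\omega_j\},
$$

so that $A_j$ has $j$ elements. Let $\Pi_1(z)=z$ and $\Pi_j(z)=\Pi_{j-1}(\Delta(z,\omega_j))$. If at some step $\Delta$ is undefined because the two strings coincide, set $\Pi_j(z)=0$.

Call $z\in X_j$ *admissible* for $A\subset X_j$ if either $j=1$ and $z\in A$, or $j\ge2$ and $z$ has the longest common prefix of the members of $A$. For $j\ge2$, every $z$ between $\min A$ and $\max A$ is admissible.

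**Lemma 5.** *For every possible value $A$ of $A_j$, and every $z$ admissible for $A$,*

$$
P(\Pi_j(z)=\xi\mid A_j=A)\ge2^{1-j}.
$$

**Proof.** The case $j=1$ is immediate. Let $j\ge2$. The set $A$ determines the value $A'=\{a_1<\dots<a_{j-1}\}$ of $A_{j-1}$, because $A'$ is the set of values of $\Delta$ on pairs from $A$. Exactly one pair $\{u,v\}\subset A$ has $\Delta(u,v)=a_{j-1}$, and it consists of $\omega_j$ and $\phi_j(a_{j-1})$.

Condition on $\xi$ and on all choices at levels below $j$, with $A_{j-1}=A'$. Every other member of $A$ first differs from $u$ and from $v$ at the same position. Hence the events $\{A_j=A,\ \omega_j=u\}$ and $\{A_j=A,\ \omega_j=v\}$ both have probability

$$
2^{-m_{j-1}}\prod_{a\in A'}2^{a-m_{j-1}}.
$$

So, given $A_j=A$, the string $\omega_j$ is uniform on $\{u,v\}$ and independent of the lower-level variables. Those variables have their conditional distribution given $A_{j-1}=A'$.

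Name the pair so that $z$ differs from $u$ at position $a_{j-1}$. Since $z$ is admissible, it agrees with $u$ before position $a_1$. Therefore $z'=\Delta(z,u)$ lies in $[a_1,a_{j-1}]$ and is admissible for $A'$. The required probability is at least

$$
\tfrac12P(\Pi_{j-1}(z')=\xi\mid A_{j-1}=A')\ge2^{1-j}.\qquad\square
$$

**Proof of Theorem 2(ii).** Fix a rule of degree $k$ and an estimator $T$. Symmetrizing $H$ does not change (2), so assume that $H$ is symmetric. Take $\tau_k\ge8$ and $m=\lfloor\ell_k(b)/4\rfloor$. Constants in this proof depend only on $k$.

*Step 1: the support points.* We find distinct points $s_1,\dots,s_m,r_2,\dots,r_k$ in $[0,1]$ and disjoint sets $C_1,\dots,C_m$ such that the functions $h_a(z)=\int_{C_a}H(x;z)\,dx$ satisfy

$$
\frac1m\sum_{a=1}^mh_a(s_a,r_2,\dots,r_k)\ge2^{1-k}.
\tag{6}
$$

For $k=1$, take $s_a=a/m$ and $C_a=[s_a-b,s_a+b]$.

For $k\ge2$, use the construction above. Since $2^{L/4}\le2^L/4$ for $L\ge8$, induction gives $m_j\le\ell_{k+1-j}(b)/4$. In particular $5^{m_{k-1}}\le2^{\ell_2(b)}=1/b$, so Lemma 4 applies to $X_k$. Put

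$$
s_a=e(\phi_k\circ\dots\circ\phi_2(a)),\qquad
r_j=e(\phi_k\circ\dots\circ\phi_{j+1}(\omega_j)),\qquad
C_a=\{x:\Pi_k(\rho(x))=a\},
$$

where $r_k=e(\omega_k)$. The points are distinct because each $\phi_j$ is injective and omits $\omega_j$. Also $e(A_k)=\{s_\xi,r_2,\dots,r_k\}$.

Given $A_k$, draw $X$ from $H(\cdot\,;e(A_k))$, independently of everything else. By Lemma 4, $\rho(X)$ is admissible for $A_k$. By Lemma 5, $P(X\in C_\xi)\ge2^{1-k}$. Hence (6) holds for some realization of the $\omega_j$ and $\phi_j$, which we now fix.

*Step 2: the prior.* Let $P$ give mass $p=1/(km)$ to each $s_a$ and mass $1/k$ to each $r_j$. Draw the population values $Y_1,\dots,Y_Q$ independently from $P$, and independently of $\mathcal S$. Set

$$
\eta_a=Eh_a(s_a,Y_2,\dots,Y_k)-Eh_a(Y_1,\dots,Y_k).
$$

With probability $(k-1)!\,k^{1-k}$, the values $Y_2,\dots,Y_k$ are a permutation of $r_2,\dots,r_k$. Since $\sum_ah_a\le1$, (6) gives

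$$
\sum_a\eta_a\ge\gamma m-1,\qquad\gamma=(k-1)!\,(2k)^{1-k}.
\tag{7}
$$

*Step 3: the effect of unsampled units.* Condition on $\mathcal S$, and suppose that $\nu=Q-|\mathcal S|\ge1$. Fix $a$, and let $\Theta_a=\int_{C_a}\theta$ and $\hat\Theta_a=\int_{C_a}T$. Let $Z$ be the number of unsampled units with value $s_a$. Then $Z$ is binomial$(\nu,p)$ and is independent of $\hat\Theta_a$. With $\mu(j)=E(\Theta_a\mid Z=j)$ and $Z'$ an independent copy of $Z$, Jensen's inequality and the triangle inequality give

$$
E|\Theta_a-\hat\Theta_a|\ge E|\mu(Z)-E\hat\Theta_a|\ge\tfrac12E|\mu(Z)-\mu(Z')|.
\tag{8}
$$

Let $P'$ be $P$ conditioned on avoiding $s_a$. Its total variation distance from $P$ is $p$. By symmetry, $\mu(j)$ is the mean of $\Theta_a$ when $j$ specified unsampled units equal $s_a$, the other unsampled units have law $P'$, and the sampled units have law $P$, all independently. Passing to $\mu(j+1)$ changes one further unit from law $P'$ to the value $s_a$.

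At most $kQ^{k-1}$ tuples in (2) contain that unit. At least $kQ^{k-1}[1-k(j+k)/Q]$ of them have distinct entries and avoid the $j$ specified units. For each such tuple, the mean of $h_a$ changes by $\eta_a+O(p)$. For any other tuple it changes by at most one. Thus

$$
\mu(j+1)-\mu(j)=\frac kQ\left[\eta_a+O\!\left(p+\frac{j+1}Q\right)\right].
$$

For $j\le2\nu p$, this is at least $k\eta_a'/Q$, where $\eta_a'=\eta_a-C(m^{-1}+Q^{-1})$. By (7), if $\tau_k$ is large enough,

$$
\sum_a(\eta_a')_+\ge\gamma m/2.
\tag{9}
$$

*Step 4: summation.* For $p\le1/2$ there is an absolute constant $c>0$ such that

$$
E\big[\,|Z-Z'|\ ;\ \max(Z,Z')\le2\nu p+1\big]\ge c\min\{\nu p,(\nu p)^{1/2}\}.
\tag{10}
$$

When $\nu p$ is below a fixed constant, this follows from $P(Z=1,Z'=0)\ge\nu p\,e^{-4\nu p}$. When $\nu p$ is large, let $\sigma^2=\nu p(1-p)$. By the Berry–Esseen theorem, the event $\{Z'\le\nu p,\ \sigma\le Z-\nu p\le2\sigma\}$ has probability bounded away from zero. Since $2\sigma\le\nu p+1$, (10) follows in this case too.

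The sets $C_a$ are disjoint, so (8)–(10) give

$$
E[d(T,\theta)\mid\mathcal S]\ge\frac12\sum_aE|\Theta_a-\hat\Theta_a|
\ge c'\frac mQ\min\{\nu p,(\nu p)^{1/2}\}
\ge c''\frac\nu Q\min\{1,(m/Q)^{1/2}\}.
$$

The final bound also holds for $\nu=0$. Average over $\mathcal S$, use $m\ge\ell_k(b)/8$, and bound the average over populations by the supremum. □

**Proof of Corollary 1.** The equivalence follows from Theorem 2. If the condition fails, then $R_k(b)\ge2c>0$ along a subsequence. We build the nested population in stages.

Suppose that its first $Q_0$ values have been chosen. Take a term of the subsequence with $Q>Q_0$ and $kQ_0/Q\le c/2$. For $z\in[0,1]^Q$, let $z^\circ$ be $z$ with its first $Q_0$ entries replaced by the chosen values. By (2),

$$
d\big(\theta(\cdot\,;z),\theta(\cdot\,;z^\circ)\big)\le kQ_0/Q\le c/2.
$$

Making this replacement in the sample and then applying $T$ defines an estimator. Its worst-case risk for $\theta(\cdot\,;z)$ is at least $2c$. Hence $T$ has risk at least $c$ at some $z^\circ$. Extend the chosen values to this $z^\circ$ and repeat. □

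For Theorem 3 we use the bound of Erdős and Rado (1952), in the form quoted by Alon et al. (2019). Let $\mathrm{twr}_1(x)=x$ and $\mathrm{twr}_{t+1}(x)=2^{\mathrm{twr}_t(x)}$. Suppose that $h>t\ge2$ and $q\ge2$, and that the $t$-subsets of a set with at least $\mathrm{twr}_t(3hq\log_2q)$ elements are coloured with $q$ colours. Then some $h$ elements have all their $t$-subsets of one colour.

**Proof of Theorem 3 and Corollary 2.** For the upper bound, take $\theta=\hat f_{\mathcal U}(\cdot\,;b)$. Let $T$ be $Q^{-1}\sum_{i\in\mathcal S}K_b(\cdot-y_i)$ plus $1-|\mathcal S|/Q$ times a fixed density. Then $d(T,\theta)\le1-|\mathcal S|/Q$.

For the lower bound, fix $r\ge1$ and $\eta\in(0,1)$. Let $n=\lceil Q/r\rceil$, and fix $n$ positive group sizes that are at most $r$ and sum to $Q$. Put

$$
W=\lceil1/\eta\rceil,\qquad s=\lceil\log_2(1/\eta)\rceil,\qquad h=2nW+s+1,\qquad q=(W+1)^{n+1},
$$

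and $m=\lceil\mathrm{twr}_{n+1}(3hq\log_2q)\rceil$. We shall show that, if $b\le5^{-m}$,

$$
R(b)\ge\left(1-\lambda-\frac{r-1}Q\right)_+^r-(n+3)\eta.
\tag{11}
$$

*Step 1: a family of populations.* Fix a rule $\theta$ with floor $b$ and an estimator $T$. Let $\omega$ be uniform on $\{0,1\}^m$. Let $\omega^a$ agree with $\omega$ before position $a$, differ from it at position $a$, and have zeros afterwards. For $A=\{a_1<\dots<a_n\}\subset\{1,\dots,m\}$, give the units of group $g$ the value $e(\omega^{a_g})$.

Define $D_\omega(x)=\Delta(\rho(x),\omega)$, with value $m+1$ if the strings coincide. Let $\nu_A$ be the law of $D_\omega(X)$ when, given $\omega$, $X$ is drawn from the census density of this population. Then

$$
\nu_A\{j<a_1\}=0,\qquad\nu_A\{j>a_n+s\}\le2^{-s}\le\eta.
\tag{12}
$$

The first statement follows from Lemma 4. The second holds because the population, and hence $X$, is independent of the digits of $\omega$ after position $a_n$.

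*Step 2: a homogeneous set.* Colour each set $C=\{c_1<\dots<c_{n+1}\}\subset\{1,\dots,m\}$ by the vector

$$
\Big(\big\lfloor\eta^{-1}\nu_{C\setminus\{c_g\}}\{j<c_g\}\big\rfloor\Big)_{g=1}^{n+1}.
$$

There are at most $q$ colours, so there is a homogeneous set $\Gamma=\{\gamma_1<\dots<\gamma_h\}$. Consequently there are numbers $p_0,\dots,p_n$ such that

$$
p_g\le\nu_A\{j<c\}<p_g+\eta
\tag{13}
$$

whenever $A\subset\Gamma$ has $n$ elements, $c\in\Gamma\setminus A$, and exactly $g$ elements of $A$ are below $c$.

Divide $\gamma_2,\gamma_4,\dots,\gamma_{2nW}$ into $n$ consecutive blocks of $W$ elements. Draw $a_g$ uniformly from block $g$, independently over $g$ and independently of $\omega$. For $a=\gamma_{2i}$, let $I(a)=[\gamma_{2i-1},\gamma_{2i+1})$. These intervals are disjoint.

By (13), $\nu_A(I(a_g))\ge p_g-p_{g-1}-\eta$. Applying (12) and (13) at $c=\gamma_1$ and at $c=\gamma_h>a_n+s$ gives $p_0=0$ and $p_n\ge1-2\eta$. Hence, for every such $A$,

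$$
\sum_{g=1}^n\nu_A(I(a_g))\ge1-(n+2)\eta.
\tag{14}
$$

*Step 3: the unsampled groups.* Assign units to groups by a uniform random permutation, independent of $\omega$, $A$ and $\mathcal S$. This does not change the census density. Let $V$ be the set of groups with no sampled unit. For each $g$, Jensen's inequality gives

$$
P(g\in V)\ge E_D\left(1-\frac{|\mathcal S|+r-1}Q\right)_+^r\ge\left(1-\lambda-\frac{r-1}Q\right)_+^r=:u.
$$

Consider the set

$$
\mathcal E=\Big\{x:D_\omega(x)\in\bigcup_{g\in V}I(a_g)\Big\}.
$$

Since $V$ is independent of $(\omega,A)$, (14) gives $E\int_{\mathcal E}\theta\ge u-(n+2)\eta$.

Now condition on $\omega$, the permutation, $\mathcal S$ and $(a_g)_{g\notin V}$. This fixes $T$, while each $a_g$ with $g\in V$ remains uniform on its block. Every point $x$ then belongs to $\mathcal E$ with probability at most $1/W$, so $E\int_{\mathcal E}T\le\eta$. Because $d(T,\theta)\ge\int_{\mathcal E}(\theta-T)$, (11) follows.

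*Step 4: conclusion.* For part (i), take $r=1$ and let $\eta\downarrow0$. The populations used then have distinct values. On such populations the rule in Corollary 2 vanishes outside $J_b(y)$ for every $b$, so the same argument proves that corollary.

For part (ii), take $\eta=n^{-2}$. Then $3hq\log_2q=n^{O(n)}$, and

$$
\log^*(5^m)\le n+O(\log^*n)=Q/r+o(Q).
$$

The hypothesis therefore gives $b\le5^{-m}$ eventually, and (11) applies. If $Q/\log^*(1/b)$ does not tend to infinity, the hypothesis holds along a subsequence for some $r$. This proves the last assertion. □

**Proof of Theorem 4.** By Lemma 1, (D1) and (D2) hold. Let $H^*$ and $\Lambda^*$ be as in the proof of Theorem 2(i).

(i) Define

$$
H(x;z)=\begin{cases}K_\beta(x-z_1),&\max z-\min z\ge\beta,\\ H^*(x;z),&\text{otherwise}.\end{cases}
$$

This kernel vanishes outside $J_b(z)$. Adding $\beta^{-1}\|K\|_\infty$ on $[-1,2]$ to the envelope for $H^*$ shows that Lemma 2 applies with $\Lambda=\Lambda^*+3\|K\|_\infty/\beta$. This gives the design-based bound.

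Given the sample, draw $k$ indices independently with probabilities $w_i/\hat Q$. The distance between $\hat\theta$ and $\hat f_{\mathcal S}(\cdot\,;\beta)$ is at most the probability that their values have range less than $\beta$. By (C2) and (C3), $\hat Q\ge\sum_hn_h\ge\delta Q/B$. So the probability that two of the indices belong to the same psu is at most $\binom k2B^2\kappa/(\delta Q)$. For indices in distinct psu's, the model probability that all values are within $\beta$ of the first is at most $(2G\beta)^{k-1}$.

(ii) For ordered arguments $z_{(1)}\le\dots\le z_{(r)}$, define

$$
H(x;z)=\frac1{r-k+1}\sum_{i=1}^{r-k+1}H^*(x;z_{(i)},\dots,z_{(i+k-1)}).
$$

Fix $r-1$ arguments, with ordered values $v_1,\dots,v_{r-1}$. Wherever the free argument falls, the $i$th term has arguments $v_i,\dots,v_{i+k-2}$ together with one other value. Averaging the corresponding envelopes shows that Lemma 2 applies, with degree $r$ and $\Lambda=\Lambda^*$.

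Let $Z_1,\dots,Z_r$ be independent draws from $F$. By (5),

$$
\int_{-\infty}^x\theta(u;y)\,du\le\frac1{r-k+1}\sum_{i=1}^{r-k+1}P(Z_{(i)}\le x+b)\le\frac{rF(x+b)}{r-k+1}\le F(x+b)+\varepsilon.
$$

The same argument for the upper tail gives $\int_x^\infty\theta(u;y)\,du\le1-F(x-b)+\varepsilon$. □
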